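# SCATTERING AND INVERSE SCATTERING OF THE TRAJECTORIES OF LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The affine scaling trajectories of a linear program are the velocity curves of a completely integrable Hamiltonian system found by Bayer and Lagarias, who asked whether this system has a scattering theory. This paper constructs that theory and proves a uniqueness theorem for its inverse problem. The polytope of feasible solutions is assumed bounded and full dimensional, and objective functions are assumed to have a unique maximum and a unique minimum on it. Degenerate vertices and redundant constraints are allowed.

The main result is that scattering determines the constraints. Suppose that two sets of constraints in $\mathbf R^n$, $n\ge2$, have the same *scattering shifts* for the objective functions in one plane that is generic for both. Then after a translation they have the same polytope and the same constraints, with multiplicities, apart from redundant constraints in directions that split off as one-dimensional factors. Those have no effect on scattering. A single objective function is not enough.

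For each objective function the scattering shift is a diffeomorphism of $\mathbf R^n$. For large generic momenta it is asymptotic to a sum over the edges of a path of the parametric simplex method. Computing it to within error 1 from rational data is #P-hard.

The closure of the space of trajectories is homeomorphic to the *monotone path polytope* of the linear program. An edge path is a limit of trajectories exactly when it is a parametric simplex path.

## 1. INTRODUCTION

In 1967 Dikin [D] proposed the affine scaling method for linear programming, and in 1984 Karmarkar [K] proved that a projective relative of it runs in polynomial time. Bayer and Lagarias [BL1, BL2] studied the curves that these methods trace when their steps are infinitesimal. They took the gradient of the logarithmic barrier function as a system of coordinates, the *Legendre transform coordinates*, and showed that it straightens all affine scaling trajectories, or *A-trajectories*.

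They deduced that the A-trajectories are the velocity curves $\dot q(t)$ of a completely integrable mechanical system. The particle arrives with velocity equal to the vertex that minimizes the objective function, and it leaves with velocity equal to the vertex that maximizes it. At the end of [BL2, §12] they ask what the positions $q(t)$ have to do with the linear program, and whether the motion has a scattering theory.

This paper answers both questions for bounded full-dimensional polytopes. As in Moser's treatment of the Toda lattice [Mo], the basic quantity is the shift between the incoming and outgoing asymptotes. Its leading term at large momentum is computed by the simplex method and depends only on the polytope. The shift itself contains more. Our main theorem says that the shifts for a generic plane of objective functions determine the list of constraints up to translation, including constraints that never touch the polytope, with one explicit family of exceptions. The proof combines the Fourier slice argument of tomography [N] with a study of the branch locus of the Legendre transform mapping over $\mathbf C$.

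The closest earlier work is the following. Faybusovich [F] found other Hamiltonian structures for interior-point flows. Megiddo and Shub [MS] showed that A-trajectories can follow long edge paths, and Adler and Monteiro [AM] described their limit points. Our description of all limit curves uses the monotone path polytope of Billera and Sturmfels [BS]. It is modeled on the theorem of Kapranov, Sturmfels and Zelevinsky [KSZ] on limits of torus orbits. The reality of the complex solutions of barrier equations goes back to Varchenko [Vr] and was applied to central trajectories in [DSV]. A closely related branch locus is studied in [SSV]. Disser and Skutella [DS] showed that simplex paths can encode NP-hard problems. We know of no earlier treatment of the scattering shift or its inverse problem.

## 2. SUMMARY OF RESULTS

Throughout, $H$ is a set of constraints on $\mathbf R^n$,

$$\ell_j(x)=\langle a_j,x\rangle-b_j\ge0,\qquad a_j\neq0,\quad 1\le j\le m,$$

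whose polytope $P$ of feasible solutions is bounded and has nonempty interior. A constraint may be repeated, and constraints differing by a positive factor are identified. The logarithmic barrier function and the Legendre transform mapping are

$$f(x)=-\sum_{j=1}^m\log\ell_j(x),\qquad \phi(x)=\nabla f(x)=-\sum_{j=1}^m\frac{a_j}{\ell_j(x)}.$$

We use the following fact [BL2, Theorem 3.1]. If the normals $a_j$ of a polyhedron with nonempty interior span $\mathbf R^n$, then $\phi$ has positive definite Jacobian and maps the interior one-to-one onto the interior of the cone generated by the $-a_j$. For bounded $P$ this cone is $\mathbf R^n$. We write

$$X=\phi^{-1}:\mathbf R^n\to\operatorname{Int}(P),\qquad M(p)=DX(p)=\big(\nabla^2f(X(p))\big)^{-1}.$$

The first Lagrangian of [BL2, §12] is $\langle c,q\rangle+f(\dot q)$. Its motions satisfy

$$\dot q(t)=X(p+tc),\tag{2.1}$$

where $p$ is the momentum at time 0. The curves (2.1) are the A-trajectories for the objective function $\langle c,x\rangle$, and $p=0$ gives the central trajectory. Call $c$ *regular* if $\langle c,x\rangle$ has a unique minimizer $v_-$ and a unique maximizer $v_+$ on $P$. For regular $c$ the *scattering shift* is

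$$S_c(p)=\int_{-\infty}^{\infty}\big(X(p+tc)-X(tc)\big)\,dt.\tag{2.2}$$

It does not change when $H$ is translated.

§3 shows that (2.2) is the displacement between the two asymptotes of the motion, measured relative to the central motion. The mapping $S_c$ is a diffeomorphism of $\mathbf R^n$.

§4 finds the behavior of $S_c$ at large momentum. For generic $p$, let $e_1,\dots,e_s$ be the edge vectors of the parametric simplex path of $p+\tau c$. Then

$$\lim_{\lambda\to\infty}\lambda^{-1}S_c(\lambda p)=\sum_{i=1}^s\frac{\langle p,e_i\rangle}{\langle c,e_i\rangle}\,e_i .$$

It also identifies the position trajectories as the barrier solutions of a linear program in continuous time.

§5 determines the space of all limits of A-trajectories. Integration with respect to the objective function maps it homeomorphically onto the monotone path polytope.

§6 proves that computing $S_c(p)$ is #P-hard.

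§§7 and 8 treat the inverse problem. Call a constraint *separable* if its normal is not in the span of the normals that are not parallel to it. In suitable coordinates such a constraint and its parallels involve a single variable, which no other constraint involves. §7 shows that when no constraint is separable, the algebraic function $X$ is not ramified along any complex hyperplane with a real normal.

§8 attaches to $H$ finitely many linear subspaces of codimension at least two. A plane through 0 is *admissible* for $H$ if it meets each of them only in 0. Almost every plane is admissible, and for $n=2$ the plane $\mathbf R^2$ always is. Theorem 8.2 considers two sets of constraints and a plane admissible for both. They have the same shifts $S_c$ for $c$ in that plane if and only if, after a translation, they have the same polytope and the same nonseparable constraints.

## 3. THE SCATTERING SHIFT

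For any $y$, and any $x$ at which no $\ell_j$ vanishes, one has

$$\sum_{j=1}^m\frac{\ell_j(y)}{\ell_j(x)}=m-\langle\phi(x),y-x\rangle.\tag{3.1}$$

**Lemma 3.1.** *There is a constant $C$, depending only on $H$, such that for all $r\in\mathbf R^n$,*

$$C^{-1}(1+|r|)^{-2}I\preceq M(r)\preceq CI.\tag{3.2}$$

*If $v$ is a vertex and $\kappa>0$ satisfies $\langle r,v-y\rangle\ge\kappa|v-y|$ for all vertices $y$, then*

$$|X(r)-v|\le m/\kappa,\qquad M(r)\preceq C\kappa^{-2}I.\tag{3.3}$$

*Proof.* Put $x=X(r)$, so that $M(r)^{-1}=\sum_j a_ja_j^T/\ell_j(x)^2$. The upper bound in (3.2) holds because the $\ell_j$ are bounded on $P$. Applying (3.1) with a fixed interior point $y$ gives $1/\ell_j(x)=O(1+|r|)$, and hence the lower bound.

By convexity the hypothesis on $\kappa$ extends to all $y\in P$. Applying (3.1) with $y=v$ gives $\kappa|v-x|\le\langle r,v-x\rangle\le m$. Thus $\ell_j(x)\le|a_j|m/\kappa$ whenever $\ell_j(v)=0$. The normals of these constraints span $\mathbf R^n$, which proves (3.3). ∎

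For regular $c$ choose $\kappa_c>0$ with $\langle\pm c,v_\pm-y\rangle\ge\kappa_c|v_\pm-y|$ on $P$. The lemma gives

$$\|M(p+tc)\|\le 4C(\kappa_ct)^{-2}\qquad\text{for }|t|>2|p|/\kappa_c.\tag{3.4}$$

One value of $\kappa_c$ can be used for all $c$ near a given regular vector.

**Theorem 3.2.** *Let $c$ be regular.*

(i) *There are vectors $u_-$, $u_+$, $s_0$, depending only on $H$ and $c$, such that every motion (2.1) satisfies*

$$q(t)=tv_\pm+u_\pm\log|t|+q_\pm+o(1)\qquad(t\to\pm\infty),$$

*with $q_+=q_-+s_0+S_c(p)$.*

(ii) *The mapping $S_c$ is a real-analytic diffeomorphism of $\mathbf R^n$ and is the gradient of a strictly convex function. Its Jacobian satisfies*

$$K_c(p):=DS_c(p)=\int_{-\infty}^\infty M(p+tc)\,dt,\qquad K_c(p)\,c=v_+-v_-.\tag{3.5}$$

*Proof.* Put $s=1/t$ and $X(p+tc)=v_++s\xi$. The equation for $\xi$ is

$$-\sum_{\ell_j(v_+)=0}\frac{a_j}{\langle a_j,\xi\rangle}-s\sum_{\ell_j(v_+)>0}\frac{a_j}{\ell_j(v_++s\xi)}=c+sp.$$

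At $s=0$ the left side is the Legendre transform mapping of the tangent cone at $v_+$. Since $c$ is regular, it lies in the range of that mapping. By the implicit function theorem $\xi$ is analytic in $(p,s)$ near $s=0$, and its value $u_+$ at $s=0$ is independent of $p$. Therefore $X(p+tc)=v_++u_+/t+O(t^{-2})$.

The same argument applies as $t\to-\infty$. Integration gives the expansion in (i), and shows that (2.2) converges and is analytic in $p$. Subtracting a motion with momentum 0 gives the formula for $q_+$.

By (3.4) we may differentiate (2.2) under the integral sign. This gives (3.5), because $M(p+tc)c$ is the $t$-derivative of $X(p+tc)$. The matrix $K_c$ is symmetric and positive definite. Hence $S_c$ is the gradient of a strictly convex function and is a one-to-one local diffeomorphism.

By (3.2) there is $\beta>0$ with $K_c(p)\succeq\beta(1+|p|)^{-1}I$. Consequently

$$\langle S_c(p),p\rangle=\int_0^1\langle K_c(\theta p)p,p\rangle\,d\theta\ge\beta|p|\log(1+|p|).$$

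So $S_c$ is proper. Its image is both open and closed, and is therefore $\mathbf R^n$. ∎

Thus the scattering map $(p,q_-)\mapsto(p,q_+)$ is a canonical transformation, and every displacement $q_+-q_-$ occurs for exactly one momentum.

## 4. LARGE MOMENTA AND THE SIMPLEX METHOD

Fix a regular $c$, and let $J$ be the range of $\langle c,x\rangle$ on $P$. For $z\in J$ put

$$P_z=\{x\in P:\langle c,x\rangle=z\},\qquad h_z(p)=\max_{x\in P_z}\langle p,x\rangle.$$

The graph of $z\mapsto h_z(p)$ is the upper boundary of a plane projection of $P$. It is concave and piecewise linear, with breaks only at the levels of vertices of $P$.

Call $p$ *generic* if the maximum is attained at just one point of each slice $P_z$. These points then form an edge path from $v_-$ to $v_+$, called the *coherent path* of $p$. It is the path of the parametric simplex method [GS]. Let $e_1,\dots,e_s$ be its edge vectors, and put $\tau_i=-\langle p,e_i\rangle/\langle c,e_i\rangle$. For $\tau$ different from all $\tau_i$, the unique maximizer of $\langle p+\tau c,x\rangle$ on $P$ is

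$$v(\tau)=v_-+\sum_{\tau_i<\tau}e_i.$$

**Theorem 4.1.** *Let $c$ be regular and $p$ generic. There is a constant $C_1$ such that for all $\lambda\ge2$,*

$$\Big|\lambda^{-1}S_c(\lambda p)-\sum_{i=1}^s\frac{\langle p,e_i\rangle}{\langle c,e_i\rangle}e_i\Big|\le C_1\frac{\log\lambda}{\lambda}.\tag{4.1}$$

*For rational $H,c,p$ one may take $\log C_1$ bounded by a fixed polynomial in their encoding length.*

*Proof.* A change of variable gives

$$\lambda^{-1}S_c(\lambda p)=\int_{-\infty}^\infty\big(X(\lambda(p+\tau c))-X(\lambda\tau c)\big)\,d\tau.$$

Put $T=1+2|p|/\kappa_c$, so that all $|\tau_i|<T$. For $|\tau|>T$, (3.4) bounds the integrand by $4C|p|/(\lambda\kappa_c^2\tau^2)$. This range contributes $O(1/\lambda)$.

Let $\Delta$ be the diameter of $P$. Let $\kappa_1$ be the least nonzero number among $|\langle c,y-y'\rangle|$ and $|\langle p,y-y'\rangle|$, for vertices $y,y'$. Put $\varepsilon(\tau)=\min(1,\min_i|\tau-\tau_i|)$.

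On each open interval cut out by the $\tau_i$, and for each vertex $y\ne v(\tau)$, the function $\langle p+\tau c,v(\tau)-y\rangle$ is affine and positive. It is therefore at least $\kappa_1\varepsilon(\tau)$. By (3.3),

$$|X(\lambda(p+\tau c))-v(\tau)|\le\Delta\min\Big(1,\frac{m}{\lambda\kappa_1\varepsilon(\tau)}\Big).\tag{4.2}$$

Likewise $|X(\lambda\tau c)-v_\pm|\le\min(\Delta,m/(\lambda\kappa_c|\tau|))$ for $\pm\tau>0$. Both bounds have integral $O(\lambda^{-1}\log\lambda)$ over $[-T,T]$. Finally,

$$\int_{-T}^T\big(v(\tau)-v_{\operatorname{sign}\tau}\big)\,d\tau=-\sum_i\tau_ie_i,$$

which proves (4.1).

For rational data, Cramer's rule shows that $C$, $\Delta$, $T$, $1/\kappa_c$ and $1/\kappa_1$ may be taken at most exponential in a polynomial of the encoding length. Also $s\le2^m$. This gives the bound on $C_1$. ∎

This explains the position trajectories. If $q$ has momentum $\lambda p$, then the rescaled curve $\lambda^{-1}q(\lambda\tau)$ solves the Euler–Lagrange equation of the convex functional

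$$\int\big(\langle c,q\rangle+\lambda^{-1}f(\dot q)\big)\,d\tau.$$

It therefore minimizes this functional on every finite interval, among curves with the same endpoints. This is the barrier problem for the continuous-time linear program of minimizing $\int\langle c,q\rangle\,d\tau$ subject to $\dot q\in P$. By (4.2), as $\lambda\to\infty$ the velocity tends to the vertex $v(\tau)$ visited by the simplex method.

## 5. THE SPACE OF A-TRAJECTORIES

A *section* is a continuous map $\gamma:J\to P$ with $\gamma(z)\in P_z$. Put $\mu(\gamma)=\int_J\gamma(z)\,dz$. Billera and Sturmfels [BS] proved that the set $\Sigma$ of all $\mu(\gamma)$ is a polytope of dimension $n-1$, whose vertices come from the coherent paths. Up to a scale factor it is their monotone path polytope.

The objective function increases strictly along (2.1). So the trajectory, with its endpoints, is a section $\gamma_p$, which depends only on $p$ modulo $c$. Let $\mathcal A$ be the closure of the set of all $\gamma_p$ under uniform convergence.

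**Theorem 5.1.** *Let $c$ be regular. Then $\mu:\mathcal A\to\Sigma$ is a homeomorphism, and it carries the set of A-trajectories onto the relative interior of $\Sigma$. A section whose image is an edge path belongs to $\mathcal A$ if and only if it is coherent.*

*Proof.* We use the identity

$$\langle\phi(x)-\phi(x'),y-y'\rangle=\sum_j\big(\ell_j(y)-\ell_j(y')\big)\Big(\frac1{\ell_j(x')}-\frac1{\ell_j(x)}\Big).\tag{5.1}$$

If interior points $x,x'$ tend to $y,y'$ and $y\neq y'$, the right side tends to a positive limit, possibly infinite.

*Compactness.* Suppose that the $\gamma_p$ are not equicontinuous. Then there are pairs $x_k,x_k'$, each pair on one trajectory, tending to distinct points $y,y'$ of a common slice. The vector $\phi(x_k)-\phi(x_k')$ is a multiple of $c$, so the left side of (5.1) vanishes. This is a contradiction, and the Arzelà–Ascoli theorem shows that $\mathcal A$ is compact.

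*Surjectivity.* For $y\in P_z$ put $\delta_p(y)=h_z(p)-\langle p,y\rangle\ge0$. For $z$ interior to $J$, (3.1) reads

$$\sum_j\frac{\ell_j(y)}{\ell_j(\gamma_p(z))}=m+\delta_p(y)-\delta_p(\gamma_p(z)).$$

Choosing $y$ with $\delta_p(y)=0$ shows that $\delta_p(\gamma_p(z))\le m$. Hence

$$\delta_p(y)\le\sum_j\frac{\ell_j(y)}{\ell_j(\gamma_p(z))}\le m+\delta_p(y).\tag{5.2}$$

It also follows that $\langle p,\mu(\gamma_p)\rangle\ge\max_\Sigma\langle p,\cdot\rangle-m|J|$.

Let $\sigma$ be in the relative interior of $\Sigma$. Then $p\mapsto\mu(\gamma_p)-\sigma$ is a continuous vector field on $c^\perp$ which points outward on large spheres. By Brouwer's theorem it has a zero. Compactness now gives $\mu(\mathcal A)=\Sigma$.

Conversely, $\gamma_p(z)$ is relatively interior to $P_z$. So $\mu(\gamma_p)$ maximizes no nonzero vector of $c^\perp$ on $\Sigma$, and it is relatively interior to $\Sigma$.

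*Injectivity.* Let $\gamma_{p_k}\to\gamma$. We claim that $\delta_{p_k}(\gamma(z))$ is bounded uniformly in $k$ and $z$. For each fixed $z$ it is bounded, by (5.2).

Cut $P$ into finitely many slabs at the levels of its vertices. On each slab $\delta_{p_k}$ is affine and nonnegative. Write $\gamma(z)$ as a convex combination, with positive coefficients, of some vertices of its slab. The sequence $\delta_{p_k}$ must be bounded at each of these. There are only finitely many slab vertices, so the claim follows.

Now let $\gamma_{p_k'}\to\gamma'$ with $\mu(\gamma')=\mu(\gamma)$. Then

$$\int_J\langle p_k-p_k',\gamma(z)-\gamma'(z)\rangle\,dz=0.$$

The integrand is (5.1) with $x=\gamma_{p_k}(z)$, $x'=\gamma_{p_k'}(z)$, $y=\gamma(z)$ and $y'=\gamma'(z)$. By the claim and (5.2) it is uniformly bounded below. It vanishes where $\gamma=\gamma'$ and has a positive limit elsewhere. Fatou's lemma gives $\gamma=\gamma'$. Thus $\mu$ is a continuous bijection of compact metric spaces, and so is a homeomorphism.

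*Edge paths.* The coherent path of $p$ is the only section that maximizes $\langle p,\mu(\cdot)\rangle$. By surjectivity it lies in $\mathcal A$.

Conversely, let $\gamma=\lim\gamma_{p_k}$ be an edge path, and let $y\in P_z$ be a slab vertex not on it. Since $\gamma(z)$ is a vertex of $P_z$, some $j$ has $\ell_j(\gamma(z))=0<\ell_j(y)$. By (5.2), $\delta_{p_k}(y)\to\infty$. But $\delta_{p_k}$ has a zero on every slice. So for large $k$ its zeros among the slab vertices are exactly those on $\gamma$. Its zero set is then $\gamma$, which is therefore the coherent path of $p_k$. ∎

## 6. THE COMPLEXITY OF THE SCATTERING SHIFT

Each velocity $X(p+tc)$ is the solution of a barrier problem, which standard path-following methods approximate in polynomial time. The scattering shift is much harder to compute.

**Theorem 6.1.** *Given rational $H$, a regular rational $c$ and a rational $p$, the problem of finding a vector within distance 1 of $S_c(p)$ is #P-hard under polynomial-time Turing reductions.*

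*Proof.* We reduce from counting the satisfying assignments of a formula in conjunctive normal form, which is #P-complete [Va]. The idea of evaluating a circuit by a linear program goes back to [DLR]. Let the formula have $\nu$ variables and $\mathcal N$ satisfying assignments.

Let $T(z)=\min(2z,2-2z)$ on $[0,1]$, and let $T^k$ be its $k$th iterate. Put $s_k=2T^{k-1}-1$ for $1\le k\le\nu$. The function $\delta=2^{-\nu-1}T^{\nu+1}$ is the distance to the grid $2^{-\nu}\mathbf Z$.

On each open grid interval, $s_k$ is affine with slope $\pm2^k$ and does not vanish, so $|s_k|\ge\delta$. Each sign pattern of $(s_1,\dots,s_\nu)$ occurs on exactly one interval.

In the formula replace the literals by $\pm s_k$, disjunction by maximum, and conjunction by minimum. Call the resulting function $\Theta$. Then $U=\min(\delta,\max(\Theta,0))$ equals $\delta$ on the intervals of satisfying assignments and 0 on the others. Hence

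$$\int_0^1U'(z)^2\,dz=2^{-\nu}\mathcal N.\tag{6.1}$$

Since $\max(\alpha,\beta)=-\min(-\alpha,-\beta)$, the function $U$ is the last term of a sequence

$$U_0=z,\qquad U_k=\min(A_k,B_k),\quad1\le k\le N,$$

of polynomial length. Each of $A_k$ and $B_k$ is an affine function of one earlier term, with slope at most 2 in absolute value. Thus $U_k$ has Lipschitz constant less than $L=2^{N+1}$.

Take variables $u_0=z,u_1,\dots,u_N$ and the constraints $0\le z\le1$ and, for $k\ge1$,

$$u_k\le A_k(u),\quad u_k\le B_k(u),\quad u_k\ge U_k(0)-Lz,\quad u_k\ge U_k(1)-L(1-z).$$

The polytope is bounded and contains the path $\gamma(z)=(U_0(z),\dots,U_N(z))$. Setting $z=\frac12$ and $u_k=\min(A_k(u),B_k(u))-\varepsilon$, with $\varepsilon$ small, gives an interior point. By induction on $k$, the slices $z=0$ and $z=1$ are single points. So the objective function $\langle c,u\rangle=z$ is regular.

For $\theta=1,2$ define $p=p^{(\theta)}$ by $p_0=0$, $p_k=10^{-k}$ for $0<k<N$, and $p_N=\theta\,10^{-N}$. We claim that $\gamma$ is the coherent path of both vectors.

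For feasible $u$ put $D_k=u_k-U_k(z)$. The first two constraints give $D_k\le2\sum_{i<k}|D_i|$, and hence $D_k+|D_k|\le4\sum_{i<k}|D_i|$. Therefore

$$\sum_kp_kD_k\le-\sum_{i\ge1}|D_i|\Big(p_i-4\sum_{k>i}p_k\Big).$$

Every factor in parentheses is positive, which proves the claim.

The sum in (4.1) equals $\int_0^1\langle p,\gamma'(z)\rangle\gamma'(z)\,dz$. By (6.1), its last coordinates for $p^{(2)}$ and $p^{(1)}$ differ by $10^{-N}2^{-\nu}\mathcal N$. By Theorem 4.1 we can choose an integer $\lambda$ with polynomially many digits such that

$$(1+C_1\log\lambda)/\lambda<10^{-N}2^{-\nu}/4$$

for both vectors. Approximations within distance 1 of $S_c(\lambda p^{(1)})$ and $S_c(\lambda p^{(2)})$ then determine $\mathcal N$. ∎

## 7. THE LEGENDRE TRANSFORM MAPPING OVER THE COMPLEX NUMBERS

Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbf C^n$. The mapping $\phi$ is defined on the set $\Omega\subset\mathbf C^n$ where no $\ell_j$ vanishes. Thus $X$ is an algebraic function whose branches are local inverses of $\phi$.

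An algebraic function is *ramified* along an irreducible hypersurface $W$ if a small loop around $W$, near a generic point, moves one of its branches. Equivalently, some branch has a nonintegral exponent in its Puiseux expansion along $W$. Such loops generate the fundamental group of the complement of any hypersurface in $\mathbf C^n$. Hence an algebraic function that is ramified along no hypersurface is single valued, and so is rational.

Call $W$ *flat* if it is a hyperplane $\{p:\langle p,e\rangle=\alpha\}$ with $e\in\mathbf R^n$ and $\alpha\in\mathbf C$.

**Lemma 7.1.** (i) *There is a finite union $Z$ of hyperplanes $\{p:\langle p,r\rangle=0\}$, with $r$ real, such that $\phi$ is proper over $\mathbf C^n\setminus Z$.*

(ii) *If $x\in\Omega$ and $\phi(x)$ is real, then $x$ is real.*

*Proof.* For each set $I$ of constraints whose normals do not span $\mathbf R^n$, choose a real $r_I\neq0$ orthogonal to these normals. Let $Z$ be the union of the hyperplanes $\langle p,r_I\rangle=0$. Suppose that $x_k$ leaves every compact subset of $\Omega$ and that $\phi(x_k)\to p$.

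If a subsequence tends to a point $y$, then $y\notin\Omega$. The right side of (3.1) tends to $m$, while the left side tends to the number of $j$ with $\ell_j(y)\ne0$. This is impossible, so $x_k\to\infty$.

Pass to a subsequence on which $\ell_j(x_k)$ is bounded for $j\in I$ and tends to infinity for $j\notin I$. The normals indexed by $I$ do not span, and $\langle\phi(x_k),r_I\rangle\to0$. Thus $p\in Z$, which proves (i).

Part (ii) follows from

$$\langle\operatorname{Im}\phi(x),\operatorname{Im}x\rangle=\sum_j\frac{\langle a_j,\operatorname{Im}x\rangle^2}{|\ell_j(x)|^2}.\qquad∎$$

Part (ii) is the reality property of [Vr, DSV]. It is known to exclude ramification at real points [KS]. The new part of the next theorem is the case of nonreal $\alpha$.

**Theorem 7.2.** *If $H$ has no separable constraint, then $X$ is not ramified along any flat hypersurface.*

*Proof.* Let $W=\{p:\langle p,e\rangle=\alpha\}$.

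Suppose first that $\alpha$ is real. Restrict $X$ to a real line crossing $W$ at a generic real point, with parameter $s$ vanishing there. Let $\sum\beta_\theta s^\theta$ be the Puiseux series of a coordinate of a branch. By Lemma 7.1(ii) it is real for $\arg s=0$ and for $\arg s=\pi$. So both $\beta_\theta$ and $\beta_\theta\exp(i\pi\theta)$ are real, and only integral exponents occur.

Now let $\alpha$ be nonreal, and suppose that $X$ is ramified along $W$. By Lemma 7.1(i), $\phi$ is a finite mapping over the generic point of $W$. Its ramification indices there are the orders to which $\langle\phi,e\rangle-\alpha$ vanishes on the components of $\phi^{-1}(W)$. So there is a hypersurface $Y\subset\Omega$ on which $\langle\phi,e\rangle=\alpha$ and the differential of $\langle\phi,e\rangle$ vanishes.

Let $E=\{j:\langle a_j,e\rangle\neq0\}$, and put $s_j=\ell_j/\langle a_j,e\rangle$ for $j\in E$. Then

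$$\langle\phi,e\rangle=-\sum_{j\in E}\frac1{s_j}.$$

The normals $a_j$, $j\in E$, are not all parallel, since otherwise these constraints would be separable. Choose a real vector $u$ for which the numbers $\theta_j=\langle a_j,u\rangle/\langle a_j,e\rangle$ are not all equal.

On each complex line with direction $e$, the function $\langle\phi,e\rangle$ tends to $0\ne\alpha$ at infinity. So $Y$ meets each such line in a finite set. The image of $Y$ in $\mathbf C^n/\mathbf Ce$ therefore contains a dense Zariski open set. Choose a real point $y$ whose image lies in this set. For every large real $\lambda$ there is then $t_\lambda\in\mathbf C$ with $y+\lambda u+t_\lambda e\in Y$. At this point

$$s_j=s_j(y)+\lambda\theta_j+t_\lambda,\qquad\sum_{j\in E}\frac1{s_j}=-\alpha.$$

All the $s_j$ have the same imaginary part, and it is nonzero because $\alpha$ is not real. Some index $k$ has $|s_k|\le m/|\alpha|$, and we may keep $k$ fixed along a sequence $\lambda\to+\infty$. Then $s_j=\lambda(\theta_j-\theta_k)+O(1)$ for all $j\in E$.

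The derivative of $\langle\phi,e\rangle$ in the direction $u-\theta_ke$ vanishes on $Y$, so $\sum_{j\in E}(\theta_j-\theta_k)s_j^{-2}=0$. Taking imaginary parts gives

$$\sum_{j\in E}\frac{(\theta_j-\theta_k)\operatorname{Re}s_j}{|s_j|^4}=0.$$

For large $\lambda$ every term with $\theta_j\ne\theta_k$ is positive, and there is at least one such term. This is a contradiction. ∎

## 8. INVERSE SCATTERING

In this section $n\ge2$. We first split off the separable constraints. Let $V_0$ be the subspace orthogonal to all separable normals, and $V_1$ the subspace orthogonal to all the others. The definition of separability gives $\mathbf R^n=V_0\oplus V_1$ and $P=P_0+B$. Here $P_0\subset V_0$ is defined by the nonseparable constraints, which remain nonseparable on $V_0$. The set $B\subset V_1$ is a parallelepiped, with edge vectors $e_1,\dots,e_s$, say.

The point $X(p)$ maximizes $\langle p,x\rangle-f(x)$, and this problem splits accordingly:

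$$X(p)=X_0(p)+\sum_{i=1}^sg_i(\langle p,e_i\rangle)\,e_i.\tag{8.1}$$

The function $X_0$ is the inverse Legendre transform mapping of the nonseparable constraints on $V_0$, composed with orthogonal projection onto $V_0$. Each $g_i$ is an increasing algebraic function whose range is an interval of length 1. Hence

$$S_c(p)=\int_{-\infty}^\infty\big(X_0(p+tc)-X_0(tc)\big)\,dt+\sum_{i=1}^s\frac{\langle p,e_i\rangle}{|\langle c,e_i\rangle|}\,e_i.\tag{8.2}$$

We can now define admissibility. Attach to $H$ the following finitely many subspaces of $\mathbf R^n$:

(a) $e^\perp\cap\tilde e^\perp$, for each pair of nonparallel edge vectors $e,\tilde e$ of $P$;

(b) $\{r\in\mathbf R^n:W+\mathbf Cr=W\}$, for each nonflat hypersurface $W$ along which $X$ is ramified.

Each has codimension at least two. In case (b) this holds because an irreducible hypersurface invariant under $n-1$ independent real directions is flat. A plane $\Pi$ through 0 is *admissible* for $H$ if it meets each of these subspaces only in 0. By (a), $\Pi\cap e^\perp$ is then a line for every edge vector $e$, and nonparallel edges give different lines. Every $c\in\Pi$ off these lines is regular.

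We need a form of the Fourier slice theorem for functions that are not integrable.

**Lemma 8.1.** *Let $\psi$ be a bounded smooth function on $\mathbf R^2$, and let $c_1,\dots,c_k$ be nonzero vectors, $k\geq1$. Suppose that for all $r$, and all $c$ not parallel to any $c_i$,*

$$\int_{-\infty}^\infty\psi(r+tc)\,dt=0,\qquad\int_{-\infty}^\infty|\psi(r+tc)|\,dt\le C(1+|r|),$$

*with $C$ locally uniform in $c$. Then $(\partial_{c_1}\cdots\partial_{c_k})^5\psi=0$.*

*Proof.* Put $Q(\xi)=\prod_i\langle c_i,\xi\rangle$, and let $Q(\xi_0)\neq0$. A unit vector $c_0\perp\xi_0$ is parallel to no $c_i$. Take a smooth $\chi\ge0$ supported near $c_0$, with $\chi(c_0)>0$. For a Schwartz function $\eta$ put

$$\tilde\eta(r)=\int_{-\infty}^\infty\!\int_{\mathbf R^2}\eta(r-tc)\chi(c)\,dc\,dt.$$

The hypotheses and Fubini's theorem give $\int\psi\tilde\eta=0$.

If $\hat\eta$ has compact support not containing 0, then the Fourier transform of $\tilde\eta$ is $\omega\hat\eta$, where $\omega(\xi)=\int\hat\chi(t\xi)\,dt$. Indeed, this last integral converges locally uniformly off 0, with all its derivatives. The number $\omega(\xi_0)$ is a positive multiple of the integral of $\chi$ over the line $\mathbf Rc_0$, so it is nonzero.

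Therefore every Schwartz function whose transform is supported near $\xi_0$ has the form $\tilde\eta$. It follows that the distribution $\hat\psi$ is supported in $\{Q=0\}$.

Since $(1+|r|^2)^{-2}\psi$ is integrable, $\hat\psi$ has order at most 4. A distribution of order 4 annihilates every test function whose derivatives of order at most 4 vanish on its support [Hö, Theorem 2.3.3]. Hence $Q^5\hat\psi=0$. ∎

**Theorem 8.2.** *Let $H$ and $H'$ be sets of constraints on $\mathbf R^n$, $n\ge2$, with bounded full-dimensional polytopes $P,P'$ and scattering shifts $S_c,S'_c$. Let $\Pi$ be a plane admissible for both. The following are equivalent.*

(i) *$S_c=S'_c$ for all $c\in\Pi$ outside finitely many lines through 0.*

(ii) *After a translation of $H'$, one has $P'=P$, and $H$ and $H'$ have the same nonseparable constraints with the same multiplicities.*

(iii) *$H$ and $H'$ have the same regular vectors $c$, and $S_c=S'_c$ for all of them.*

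*Proof.* Assume (ii). The separable directions are those of the facet normals of $P$ that lie outside the span of the nonseparable normals. So $V_0$, $V_1$, $X_0$ and $B$ are the same for $H$ and $H'$, and (8.2) gives (iii). Clearly (iii) implies (i).

Now assume (i). Primes denote the objects attached to $H'$. Put $F=X-X'$.

*Step 1: $F$ satisfies a differential equation.* Let $c_1,\dots,c_k$ span the exceptional lines in (i) and the lines $\Pi\cap e^\perp$, for all edge vectors $e$ of $P$ and $P'$. For all other directions $c\in\Pi$, (3.5) gives

$$\int_{-\infty}^\infty DF(p+tc)\,dt=0\qquad(p\in\mathbf R^n).$$

By (3.2) and (3.4), Lemma 8.1 applies to each entry of $DF=M-M'$ on each plane parallel to $\Pi$. Hence

$$(\partial_{c_1}\cdots\partial_{c_k})^6F=0\tag{8.3}$$

on $\mathbf R^n$. By analytic continuation every complex branch of $F$ satisfies (8.3).

*Step 2: $F$ is ramified only along flat hypersurfaces.* Suppose that $F$ is ramified along a nonflat $W$, with irreducible equation $\rho=0$. Then $X$ or $X'$ is ramified along $W$. By admissibility $W$ is invariant under none of the directions $c_i$. So no $\partial_{c_i}\rho$ vanishes identically on $W$.

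In local coordinates $(\rho,w)$ at a generic point of $W$, expand a ramified branch as $\sum_\theta F_\theta(w)\rho^\theta$. Let $\theta$ be the least nonintegral exponent that occurs. The coefficient of $\rho^{\theta-6k}$ on the left side of (8.3) is

$$\theta(\theta-1)\cdots(\theta-6k+1)\,F_\theta\prod_i(\partial_{c_i}\rho)^6\Big|_W.$$

This is not zero, a contradiction.

*Step 3: $X_0-X_0'$ is constant.* By (8.1), the function $F_0=X_0-X_0'$ differs from $F$ by terms that are ramified only along flat hypersurfaces. So by Step 2 it is not ramified along any nonflat hypersurface. By Theorem 7.2, applied in $V_0$ and $V_0'$, neither $X_0$ nor $X_0'$ is ramified along a flat one. Therefore $F_0$ is rational.

By Lemma 7.1(i), $F_0$ is locally bounded off finitely many hyperplanes defined over $\mathbf R$. It is bounded on $\mathbf R^n$, so it has no pole along any of these. Thus it is a polynomial bounded on $\mathbf R^n$, and hence a constant.

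*Step 4: recovery of the constraints.* The range of $X_0$ is open in $V_0$, and that of $X_0'$ is open in $V_0'$. So $V_0'=V_0$, and after a translation $X_0'=X_0$. The barrier functions of the nonseparable constraints then have the same gradient on an open subset of $V_0$. Hence the two products of these constraints are proportional on $V_0$. By unique factorization the constraints agree on $V_0$, with multiplicities, up to constant factors. These factors are positive, since all the constraints are positive inside $P_0$.

By (8.2) we also have

$$\sum_i\frac{e_ie_i^T}{|\langle c,e_i\rangle|}=\sum_l\frac{e'_l(e'_l)^T}{|\langle c,e'_l\rangle|}$$

for almost all $c\in\Pi$. Let $c$ approach a nonzero point of $\Pi\cap e_i^\perp$. By admissibility exactly one term on the left is unbounded, and at most one on the right. Comparing them gives $e_l'=\pm e_i$ for some $l$.

The same holds with $H$ and $H'$ exchanged. So $V_1'=V_1$, and a translation along $V_1$ makes $B'=B$. The nonseparable constraints are constant along $V_1$, and (ii) follows. ∎

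**Corollary 8.2a.** *Suppose that $H$ and $H'$ have no separable constraints and satisfy condition (i) of Theorem 8.2 for a plane admissible for both. Then $H'$ is a translate of $H$, including all redundant and repeated constraints.* ∎

It is necessary to use more than one objective function.

**Theorem 8.3.** *Let $c$ be regular, put $w=v_+-v_-$, and let $R$ be the reflection $I-2wc^T/\langle c,w\rangle$. Then $H$ and its image under $R$ have the same shift $S_c$.*

*For every $N$ there are two polygons, not translates of each other, whose facet constraints have the same shifts for $N$ pairwise nonparallel objective functions.*

*Proof.* The image of $H$ has inverse Legendre transform mapping $RX(R^Tp)$. Now $R^Tc=-c$, and $R^Tp-p$ is a multiple of $c$. By (3.5) the Jacobian of its shift is $RK_c(p)R^T$. Since $K_c(p)c=w$, expanding this product gives $K_c(p)$. Both shifts vanish at 0, so they are equal.

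For the second statement we may assume that $N\ge3$ is odd. Take a convex polygon that is invariant under rotation by $2\pi/N$ and has no axis of symmetry. Let $c$ be the direction of a diameter. Then $c$ is regular and $w$ is parallel to $c$, so $R$ is an orthogonal reflection. The $N$ rotations of $c$ give reflections that differ by symmetries of the polygon. They all produce the same mirror image, which is not a translate of the polygon. ∎

Three questions remain open. First, for a generic $H$, does a single shift $S_c$ determine $H$ up to translation and the reflection $R$? Second, can the plane in Theorem 8.2 be replaced by an arbitrarily small open set of objective functions? Third, is there a corresponding theory for projective scaling trajectories, or for unbounded polyhedra, where motions can leave phase space in finite time?
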